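\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\sig}{\mathrel{\mathit{sig}}}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\Mem}{\mathit{Mem}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The Price of Avoiding Self-Reference in Multilateral Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines how far self-reference can be avoided in contracts whose terms strengthen as more parties sign. The setting is van der Meyden's logic of contract signature, without its entailment operator in signed texts. Honest parties sign fixed texts independently, and the others may sign anything. The governing parameter is the \emph{height} $h$ of a contract: the largest number of times its terms can strengthen as signatories are added. For texts built from Boolean and assent operators, with auxiliary propositions allowed, the least nesting depth that implements a contract is $h$ or $h+1$. If texts may also quote signed documents, depth $h/2$ is still necessary. When assent is public, as is usual in access control logics, the bound $h/2$ holds for all texts without self-reference, even those that use common assent. An agreement that obliges each of its signatories to each of the others has height $n-1$ when $n$ parties are eligible, and has a self-referential text of depth one and quadratic length. In the original semantics, its shortest implementation with neither self-reference nor common assent has length $n^{\Theta(n)}$ when written out in full, while common assent restores constant depth and polynomial length.
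\end{abstract}

\section{Introduction}

Contracts between people who have never dealt with one another are an old feature of the law. In \emph{Clarke v Dunraven} \cite{Clarke}, two yacht owners had each given a club a signed undertaking to obey its racing rules. When one yacht sank the other, the owners were held to have a contract with each other. Treaties open to accession work in a similar way. A text is published, anyone eligible may sign it, and each signatory acquires obligations towards all the others, including those who sign later. The pattern is especially natural on a blockchain, where the eventual participants are not known when a contract is drafted.

Van der Meyden \cite{vdM} has given a logic in which what parties assent to can be derived from what they have signed. He uses it to analyse signature in counterparts, where each party signs a separate copy. Having shown that the obvious conditional statements fail to produce agreement, he argues for a self-referential text, which says that the terms hold if everyone signs \emph{this text}. The same device handles the yacht club: ``any two parties who sign this text are obliged to each other''. We call this the \emph{accession contract}.

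The question of the present paper is whether self-reference is a convenience or a necessity. A replacement text need not be logically equivalent to the self-referential one. It has only to do the same job, and to keep doing it when some parties sign documents of their own devising in the hope of obtaining benefits without obligations.

For the accession contract there is an apparent regress. Alice should admit Bob only if he is committed to admitting Carol, should she sign later. Bob can safely make that commitment only on condition that Carol is committed to admitting Dave, and so on. Self-reference closes the regress in one step. Our main result is that, without some circular construct, no drafting technique can cut it short.

The result applies to every contract whose terms strengthen with the set of signatories. Define the \emph{height} $h$ of such a contract to be the largest number of strict strengthenings that can occur as parties join. We show that the contract can be implemented by a single text of nesting depth $h+1$, built from Boolean operators, assent operators and auxiliary propositions. Conversely, any implementation by such texts needs depth at least $h$. If texts may also quote other signed texts, they still need depth $h/2$. The lower bounds allow different parties to sign different texts, and any finite number of them.

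The counterpart contracts of \cite{vdM} have height one, so self-reference saves little there. The accession contract for $n$ eligible parties has height $n-1$. It follows that no standard form built from assent and signature operators, even with quantifiers over parties, implements it for all $n$. We also show that the texts each party signs must have total length at least $(n-1)!$ without quotation, and at least $\lfloor (n-1)/2\rfloor!$ with it, when written out in full. Our construction has length $n^{O(n)}$, and the self-referential text has length $O(n^2)$.

The logic has one other circular construct, the common assent operator. Whether it can replace self-reference depends on a single axiom, which says that assent is public. With this axiom the depth bound $h/2$ holds even for texts that use common assent. Without it, common assent implements every contract at depth three, with polynomial overhead in length. Throughout, honest parties sign without interaction, and signed texts do not contain the entailment operator of \cite{vdM}.

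The paper is organized as follows. Section~\ref{sec:logic} recalls the logic, and Section~\ref{sec:impl} defines what it is to implement a contract. Section~\ref{sec:upper} gives the construction without self-reference, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:common} treats common assent. Related work is discussed in Section~\ref{sec:related}, and open questions in Section~\ref{sec:concl}. Two proofs are given in an appendix.

\section{A Logic of Signature and Assent}\label{sec:logic}

We use the logic of \cite{vdM}, with shorter notation. Fix a set $N=\{1,\ldots,n\}$ of parties, where $n\geq2$. The atomic propositions are divided into \emph{substantive} propositions, from which the terms of contracts are built, and infinitely many \emph{auxiliary} propositions, which have no contractual meaning. Formulas are given by
\[
\phi ::= p \mid \neg\phi \mid \phi\land\phi \mid \Box_i\phi \mid i\sig\phi \mid i\sig x \mid C_G\phi \mid \tau x.\phi ,
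\]
where $i\in N$, $\emptyset\neq G\subseteq N$, and $x$ is a variable. We read $\Box_i\phi$ as ``$i$ assents to $\phi$'', and $i\sig\phi$ as ``$i$ has signed the text $\phi$''. The formula $C_G\phi$ expresses common assent in the group $G$. In $\tau x.\phi$, the variable $x$ names the formula $\tau x.\phi$ itself. A \emph{sentence} is a formula with no free variables. We abbreviate $\bigwedge_{i\in G}\Box_i\phi$ to $E_G\phi$, and $\neg\Box_i\neg\phi$ to $\Diamond_i\phi$.

A model has a set of worlds, a binary relation $R_i$ for each party, and, at each world $w$, a valuation and a set $\sigma(w)$ of \emph{signatures}. A signature is a pair $(i,\phi)$ consisting of a party and a sentence. The Boolean operators are classical, and
\begin{itemize}
\item $w\models\Box_i\phi$ if $v\models\phi$ whenever $wR_iv$;
\item $w\models i\sig\phi$ if $(i,\phi)\in\sigma(w)$;
\item $w\models C_G\phi$ if $\phi$ holds at every world reachable from $w$ in one or more steps of $\bigcup_{i\in G}R_i$;
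\item $w\models\tau x.\phi$ if $w\models\phi[x\mapsto\tau x.\phi]$.
\end{itemize}
The last clause is well founded because variables occur only as arguments of $\mathit{sig}$. Models must satisfy two constraints: parties assent to what they sign, and signatures cannot be disputed.
\begin{itemize}
\item[M1.] If $(i,\phi)\in\sigma(w)$ and $wR_iv$, then $v\models\phi$.
\item[M2.] If $wR_iv$, then $\sigma(w)\subseteq\sigma(v)$.
\end{itemize}
We call this the \emph{general semantics}.

The logic of \cite{vdM} also has an entailment operator, which assigns meanings to arbitrary terms. We omit it. It does not occur inside the contracts proposed there, and a clause saying that a name $o$ entails a formula about $o$ is itself a circular definition. On the remaining sentences the general semantics has the same validities as that of \cite{vdM}. The constraints SC1--SC3 of that paper imply M1 and M2. Conversely, one of our models satisfies SC1--SC3 if the entailment relation links each of our sentences to the worlds where it is true, and links other terms to no world.

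As noted in \cite{vdM}, access control logics \cite{Abadi} generally accept the further axiom $\Box_j\phi\rimp\Box_i\Box_j\phi$. The \emph{public semantics} is obtained by adding the corresponding constraint.
\begin{itemize}
\item[M3.] If $wR_iu$ and $uR_jv$, then $wR_jv$.
\end{itemize}
In the public semantics $C_G\phi$ is equivalent to $E_G\phi$. The definitions below apply to either semantics.

A sentence is \emph{$\tau$-free} if it does not contain $\tau$. It is \emph{non-circular} if it contains neither $\tau$ nor any $C_G$, and \emph{plain} if in addition it does not contain $\mathit{sig}$. Its \emph{depth} is the nesting depth of the operators $\Box_i$, $i\sig{}$ and $C_G$, including those in quoted text. Its \emph{length} is its number of symbols once all abbreviations, including $E_G$, have been expanded.

\section{Implementing a Contract}\label{sec:impl}

A \emph{profile} $S$ is a finite set of signatures. An \emph{$S$-model} is a model with $S\subseteq\sigma(w)$ for all worlds $w$. An \emph{$i$-world} of a model is a world with an incoming $R_i$-edge. Party $i$ is \emph{bound} to $\phi$ in $S$ if $\phi$ holds at every $i$-world of every $S$-model. By M2, this says exactly that
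\[
\Bigl(\bigwedge_{(j,\psi)\in S}j\sig\psi\Bigr)\rimp\Box_i\phi
\]
is valid. Parties are bound to what they have signed, and remain bound when $S$ grows. We will often use the fact that if $i$ is bound to $\phi$, then $\Box_i\phi$ holds at \emph{every} world of every $S$-model.

A \emph{substantive formula} is a Boolean combination of substantive propositions. A \emph{contract} is a function $F$ that assigns to each $T\subseteq N$ a substantive formula $F(T)$, the terms that apply when $T$ is the set of signatories. We require that
\begin{itemize}
\item $F(U)$ implies $F(T)$ whenever $T\subseteq U$;
\item $F(T)$ is valid when $|T|\leq1$;
\item $F(N)$ is satisfiable but not valid.
\end{itemize}
The first condition reflects the fact that further signatures never release anyone. The second says that it takes two to make a contract. The \emph{height} of $F$ is the largest $h$ for which there is a chain $T_0\subset\cdots\subset T_h$ with $F(T_0),\ldots,F(T_h)$ pairwise inequivalent. Thus $1\leq h\leq n-1$.

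\begin{example}
A contract with fixed terms that take effect when everyone has signed, or when a quorum has signed, has height one. The \emph{accession contract} is
\[
F(T)=\bigwedge_{i,j\in T,\ i\neq j}p_{ij},
\]
where the proposition $p_{ij}$ expresses the obligation of $i$ to $j$. It has height $n-1$. \qed
\end{example}

A \emph{scheme} prescribes for each party $i$ a finite nonempty set $D_i$ of sentences to sign. It is plain, non-circular or $\tau$-free if all its sentences are, and its depth is their greatest depth. In a profile, party $i$ is \emph{honest} if it has signed exactly the sentences in $D_i$, and \emph{silent} if it has signed nothing. The remaining parties may have signed any sentences of the language.

The scheme \emph{implements} $F$ if each profile $S$ can be assigned a set $\Mem(S)\subseteq N$ of \emph{members} so that the following hold.
\begin{itemize}
\item[I1.] If $S\subseteq S'$, then $\Mem(S)\subseteq\Mem(S')$.
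\item[I2.] Honest parties are members, and silent parties are not.
\item[I3.] Every member is bound to $F(\Mem(S))$.
\item[I4.] Every substantive formula to which an honest party is bound follows from $F(\Mem(S))$.
\end{itemize}
Intuitively, a party that deviates must count either as having joined, with all the obligations of a member, or as having stayed out. Note that by I1 and I2, any party $i$ that has signed all of $D_i$ is a member, whatever else it has signed.

Self-reference meets this specification directly. Say that a Boolean formula $\psi(z_1,\ldots,z_n)$, over the substantive propositions and placeholders $z_i$, \emph{describes} $F$ if substituting the characteristic vector of any set $T$ gives a formula equivalent to $F(T)$. The following is a small extension of the construction in \cite{vdM}.

\begin{proposition}\label{prop:self}
If $\psi$ describes $F$, then the scheme in which every party signs
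$c=\tau x.\psi(1\sig x,\ldots,n\sig x)$ implements $F$ in both semantics.
\end{proposition}

\begin{proof}
Let $\Mem(S)$ be the set of parties that have signed $c$. Conditions I1 and I2 are clear. At any world of an $S$-model, $c$ is equivalent to $F(U)$ for some $U\supseteq\Mem(S)$, which gives I3. For I4, let $i$ be honest. Take two worlds $w,v$, both with signatures $S$, and the single edge $wR_iv$. Any valuation at $v$ that satisfies $F(\Mem(S))$ makes $c$ true at $v$, and so yields an $S$-model.
\end{proof}

For accession we obtain the text
$\tau x.\bigwedge_{i\neq j}(((i\sig x)\land(j\sig x))\rimp p_{ij})$,
of depth one and length $O(n^2)$.

\section{Drafting without Self-Reference}\label{sec:upper}

We first show that every contract can be implemented by a text that mentions no document at all. The text has a clause $\delta_T$ for each set $T$ of parties. This clause uses a fresh auxiliary proposition $q_T$ to split $F(T)$ into two halves, neither of which has substantive consequences alone. The halves are exchanged in two steps, and only after everyone in $T$ has assented to the clauses for larger sets. By downward induction on $T$, define
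\begin{align*}
\alpha_T &= q_T\rimp F(T),\\
\beta_T &= E_T\alpha_T\rimp(\neg q_T\rimp F(T)),\\
\nu_T &= \textstyle\bigwedge\{\delta_V \mid V\supset T,\ F(V)\not\equiv F(T)\},\\
\delta_T &= E_T\nu_T\rimp\bigl(\beta_T\land(E_T\beta_T\rimp\alpha_T)\bigr).
\end{align*}

\begin{theorem}\label{thm:upper}
Let $F$ have height $h$. The scheme in which every party signs the plain sentence $\nu_\emptyset$ implements $F$ in both semantics. This sentence has depth at most $h+1$ and length $n^{O(n)}m$, where $m$ bounds the lengths of the formulas $F(T)$.
\end{theorem}

\begin{proof}
Fix a profile $S$. Say that $T$ is \emph{in force} if every party in $T$ is bound to $F(T)\land\nu_T$. We use four observations.
\begin{enumerate}
\item $F(T)$ implies $\delta_T$, since it implies both $\alpha_T$ and $\beta_T$.
\item If $T\subseteq U$, then $F(T)\land\nu_T$ implies $\delta_U\land\nu_U$. Each conjunct of $\nu_U$ is a conjunct of $\nu_T$. So is $\delta_U$, unless $F(U)\equiv F(T)$, in which case (1) applies.
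\item If all parties in $U$ are bound to $\alpha_U$ and $\beta_U$, then they are bound to $F(U)$, since $E_U\alpha_U$ then holds throughout every $S$-model.
\item If all parties in $U$ are bound to $\delta_U\land\nu_U$, then $U$ is in force. Indeed $E_U\nu_U$ holds throughout every $S$-model, so they are bound to $\beta_U$. Then $E_U\beta_U$ holds throughout, so they are bound to $\alpha_U$, and (3) applies.
\end{enumerate}

Let $\Mem(S)$ be the union of the sets in force. This satisfies I1. By (2) and (4) it is itself in force, which gives I3. If $i$ is honest, then $\{i\}$ is in force, by (2) with $T=\emptyset$ and (4). By (2), every member is bound to $\delta_N$. At a world with no successors, $\delta_N$ is equivalent to $F(N)$ and so can be false. If $j$ is silent, a single $R_j$-edge to such a world, with signatures $S$ at both ends, is an $S$-model. Hence $j$ is not a member, and I2 holds.

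For I4, let $i$ be honest, and fix a valuation of the substantive propositions that satisfies $F(\Mem(S))$. We must realize it at an $i$-world of an $S$-model. Take a disjoint union of $S$-models in which, whenever a party $j$ is not bound to a sentence, some $j$-world falsifies that sentence. Add a world $w$ with the chosen valuation, with $\sigma(w)=S$, and with an $R_j$-edge to every $j$-world, for each $j$. This preserves M1, M2 and, where applicable, M3. Whatever the auxiliary valuation at $w$, we have $w\models E_U\phi$ iff all parties in $U$ are bound to $\phi$.

We choose the value of each $q_U$ at $w$ so that $\delta_U$ holds there. If $U$ is in force, then $F(U)$ holds at $w$, and (1) applies. Otherwise, by (3), one of the following cases holds at $w$.
\begin{itemize}
\item $E_U\nu_U$ is false. Then $\delta_U$ is true.
\item $E_U\alpha_U$ is false. Then $\beta_U$ is true, and making $q_U$ false makes $\alpha_U$ true.
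\item $E_U\beta_U$ is false. Then making $q_U$ true makes $\beta_U$, and hence $\delta_U$, true.
\end{itemize}
Thus $w\models\nu_\emptyset$. Finally add a world $r$ with $\sigma(r)=S$, with $rR_iw$, and with $rR_jv$ whenever $wR_jv$. Since $i$ has signed only $\nu_\emptyset$, the result is an $S$-model, and $w$ is an $i$-world of it.

If at most $s$ strict strengthenings can follow $T$ along a chain, then $\delta_T$ has depth at most $s+2$, by induction on $s$. For the conjuncts of $\nu_\emptyset$ we have $s\leq h-1$, which gives the depth bound. Each occurrence of a clause $\delta_V$ in $\nu_\emptyset$ is determined by a chain of nonempty sets ending in $V$, and a choice of one party at each enclosing operator $E_T$. There are at most $(n+1)^n$ chains and $n^n$ choices. Each occurrence contributes $O(n^2m)$ symbols outside its nested clauses.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

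We now show that the nesting in this construction is unavoidable, for every contract.

\begin{theorem}\label{thm:depth}
Let $F$ be a contract of height $h$.
\begin{enumerate}
\item[(a)] In the general semantics, every plain scheme that implements $F$ has depth at least $h$.
\item[(b)] In the general semantics, every non-circular scheme that implements $F$ has depth at least $\lceil h/2\rceil$.
\item[(c)] In the public semantics, every $\tau$-free scheme that implements $F$ has depth at least $\lceil h/2\rceil$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:upper}, this gives a classification.

\begin{corollary}\label{cor:class}
In either semantics, a family of contracts has non-circular implementations of bounded depth if and only if it has bounded height. In the public semantics the same holds for $\tau$-free implementations.
\end{corollary}

For example, consider a standard form that may quantify over parties, and is read for each $n$ by expanding its quantifiers into conjunctions and disjunctions. This expansion does not change depth. The self-referential accession text is such a form. By Corollary~\ref{cor:class}, no non-circular form implements accession for all $n$, and in the public semantics no $\tau$-free form does.

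For a fixed number of parties, the obstacle is length.

\begin{theorem}\label{thm:length}
Suppose that a scheme implements the accession contract for $n$ parties in the general semantics. If it is plain, then for every party $i$ the sentences in $D_i$ have total length at least $(n-1)!$. If it is non-circular, they have total length at least $\lfloor(n-1)/2\rfloor!$.
\end{theorem}

By Theorem~\ref{thm:upper}, the optimal length is therefore $n^{\Theta(n)}$ in both cases.

Both theorems follow from one proposition. Fix a scheme that implements $F$, and is non-circular if the semantics is general and $\tau$-free if it is public. In the public case we treat $C_G\phi$ as a Boolean compound whose components are the formulas $\Box_j\phi$ for $j\in G$. From now on an \emph{operator of $j$} is $\Box_j$ or $j\sig{}$.

Think of the parties as joining in the order $n,n-1,\ldots,1$. By refining a chain that witnesses the height, we can number them so that there are parties $a_1<\cdots<a_h$ for which
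\[
\theta_k=F(\{a_k,\ldots,n\})\quad\text{does not follow from}\quad F(\{a_k+1,\ldots,n\}).
\]
Since $F(\{n\})$ is valid, $a_h<n$. Put $a_{h+1}=n$. Let $\Phi$ be a finite set of sentences that contains each $\theta_k$ and each $j\sig d$ with $d\in D_j$, and is obtained by closing these under Boolean components and subformulas, including quoted ones.

Call a sequence $X_1,\ldots,X_{h+1}$ of subsets of $\Phi$ \emph{admissible} if it meets the following requirements. First, $X_1=\Phi$. Second, each $X_k$ contains every Boolean compound in $\Phi$ that has a component in $X_k$. Third, for $1\leq k\leq h$ and any operator $O$ of a party $j$, a formula $O\phi\in\Phi$ belongs to $X_{k+1}$ in each of these cases:
\begin{itemize}
\item[A1.] $j=a_k$ and $\phi\in X_k$;
\item[A2.] $j<a_k$ or $j=a_{k+1}$, and $\phi\in X_{k+1}$;
\item[A3.] $k\geq2$, the operator is $a_{k-1}\sig{}$, and $\phi\in X_{k-1}$;
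\item[A4.] $k\geq2$, the semantics is public, and $\phi\in X_k\cup X_{k-1}$.
\end{itemize}

\begin{proposition}\label{prop:chain}
For every admissible sequence, $D_n\cap X_{h+1}\neq\emptyset$.
\end{proposition}

The proof is in the appendix. Intuitively, it builds a sequence of forgeries, and $X_k$ contains the formulas that might detect the $k$th. Suppose that $a_k$ can sign in a way that looks honest to all formulas outside $X_k$, but escapes the terms that apply once $a_{k-1}$ joins. An honest $a_{k+1}$ must refuse to admit this party, and some model witnesses the refusal. In that model we replace the worlds of $a_k$ by honest worlds that resemble them. The new model shows $a_{k+1}$ refusing an \emph{honest} $a_k$, yet looks honest to all formulas outside $X_{k+1}$. A description of it is the next forgery.

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
For (a), let $X_k$ consist of the formulas in $\Phi$ that contain $\mathit{sig}$ or have depth at least $k-1$. This sequence is admissible in the general semantics. So some sentence of $D_n$ lies in $X_{h+1}$, and, being plain, has depth at least $h$.

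For (b) and (c), let $X_k$ consist of the formulas in $\Phi$ of depth at least $\lfloor k/2\rfloor$. This is admissible in both semantics, since $\lfloor(k-1)/2\rfloor+1=\lfloor(k+1)/2\rfloor$. So some sentence of $D_n$ has depth at least $\lfloor(h+1)/2\rfloor=\lceil h/2\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
Give the party under consideration the number $n$. For accession, every numbering of the other parties is suitable, with $h=n-1$ and $a_k=k$.

The \emph{path} of an operator occurrence is the word that lists the parties of the operators enclosing it, from the outside in, followed by its own party. The paths of a formula are these words and the empty word. Distinct nonempty paths belong to distinct occurrences, so it suffices to count paths. Call $m$ a \emph{record} of a word if $m$ occurs in it and no larger number follows its last occurrence. Prefixing a letter preserves records. Prefixing $k$ to a word over $\{1,\ldots,k\}$ makes $k$ a record.

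Suppose that the scheme is plain. Let $X_k$ consist of the formulas in $\Phi$ that contain $\mathit{sig}$, or have a path over $\{1,\ldots,k\}$ in which $1,\ldots,k-1$ are all records. By the two facts just noted, this sequence is admissible. Hence some sentence in $D_n$ has a path in which the last occurrences of $n-1,\ldots,1$ appear in that order. A word over the parties has this property for at most one numbering. So $D_n$ has at least $(n-1)!$ nonempty paths.

Suppose now that the scheme is non-circular. We may assume $n\geq3$. Let $X_k$ consist of the formulas in $\Phi$ that have a path over $\{1,\ldots,k\}$ in which, for each $m$ with $1\leq m\leq k-2$, either $m$ or $m+1$ is a record. This is admissible: in A1 the record $k$ covers $m=k-1$, and in A3 the record $k-1$ covers both $m=k-2$ and $m=k-1$. So for every numbering, some path in $D_n$ has the property that defines $X_n$.

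Let $L=\lfloor(n-1)/2\rfloor$. We show that a fixed word has this property for at most a fraction $1/L!$ of the numberings. Order the $n-1$ other parties by their last occurrences in the word, putting absent parties first in a fixed order. Number these parties uniformly at random. The property implies that, for each $s=1,\ldots,L$, the latest of the $2s$ parties numbered $n-2s,\ldots,n-1$ has number $n-2s$ or $n-2s+1$. This event has probability $2/(2s)=1/s$, even conditional on the relative order of the $2s-2$ highest numbers. That order determines the events for smaller $s$. So all $L$ events hold with probability $1/L!$, and at least $L!$ nonempty paths are needed.
\end{proof}

\section{Common Assent as a Substitute}\label{sec:common}

It is shown in \cite{vdM} that signing a self-referential contract produces common assent to its terms. In the general semantics there is a kind of converse: common assent can do the work of self-reference.

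\begin{theorem}\label{thm:common}
Let $\psi$ describe the contract $F$. In the general semantics, $F$ is implemented by a scheme that uses common assent and auxiliary propositions, but neither $\tau$ nor $\mathit{sig}$. Each party signs one sentence, of depth at most three and length $O(n|\psi|+n^3)$.
\end{theorem}

The construction uses auxiliary propositions $r_l,e_l,o_l$ for $l\in N$. Party $j$ signs $d_j=\lambda_j\land\gamma$, where
\begin{align*}
\lambda_j &= \psi(\Box_j\neg r_1,\ldots,\Box_j\neg r_n)\land\bigwedge_l(r_l\rimp J_l),\\
J_l &= e_l\ \lor\ \bigvee_m(o_m\land\Diamond_le_m)\ \lor\
\Bigl(\bigwedge_{i\neq l}\Box_i\bot\land\bigvee_m(e_m\land\Box_lo_m)\Bigr),\\
\kappa_m &= \Box_m\lambda_m\land C_N\Box_m\lambda_m,\\
\gamma &= \bigwedge_m\bigl((e_m\rimp\neg\kappa_m)\land(o_m\rimp\kappa_m)\bigr).
\end{align*}
Intuitively, $r_l$ marks a refusal to admit $l$. The proposition $e_m$ claims that a breach of $\lambda_m$ by $m$ can be reached from the current world, and $o_m$ claims that none can. The sentence $\gamma$ says that these claims are true. The formula $J_l$ requires a refusal to be justified, either by a breach on the part of $l$ or by a false claim on the part of $l$. There is no regress, because a false claim about $\kappa_m$ is exposed by another claim about the same formula $\kappa_m$. The proof is in the appendix.

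Thus common assent has to be excluded from Theorem~\ref{thm:depth}(b) and Theorem~\ref{thm:length}. By Theorem~\ref{thm:depth}(c), no construction of bounded depth can replace this one in the public semantics.

\section{Related Work}\label{sec:related}

The logic, the self-referential treatment of counterparts and the common assent operator are due to van der Meyden \cite{vdM}. His argument for self-reference rests on the shortcomings of particular alternatives. Our lower bounds concern all texts in the stated languages.

Circularity in agreements has also been studied in game theory. Tennenholtz \cite{Ten} considers programs that compare one another's code, Peters and Szentes \cite{PS} contracts that refer to one another's G\"odel numbers, and Bar\'asz et al.\ \cite{Barasz} agents that cooperate by L\"ob's theorem. O'Neill \cite{ONeill} models two-party agreements as circular sets. Cooper, Oesterheld and Conitzer \cite{COC} establish limits on the equilibria available to programs that simulate one another. These works ask which outcomes or agreements can be attained. Our question is what it costs to remove the circularity.

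The idea of breaking a circle by conditioning on another party's \emph{conditional} promise, which appears in the formula $E_T\beta_T\rimp\alpha_T$, is not new. Versions occur in the account of assume-guarantee reasoning by Abadi and Merz \cite{AM} and in Payor's lemma \cite{Payor}. Bartoletti and Zunino \cite{BZ} introduce a special implication for circular exchanges. What Theorem~\ref{thm:upper} adds is the nesting that keeps a growing membership consistent in the presence of deviating parties. In provability logic, the de Jongh--Sambin theorem eliminates self-reference up to logical equivalence \cite{Boolos}, but it relies on L\"ob's axiom, which is not available here. Theorem~\ref{thm:common} is in the spirit of Barwise's comparison of iterated and circular accounts of common knowledge \cite{Barwise}.

The proof of Proposition~\ref{prop:chain} resembles the chain arguments for round lower bounds in Byzantine agreement \cite{FL,DS}, with nesting depth in place of time. Optimistic multi-party contract signing has related bounds on rounds \cite{GM}. It also has bounds on messages, which use abort chaining \cite{MuR} and involve sequences containing all permutations of the signers \cite{MRT,MaR}. Those results concern the delivery of signatures on a fixed contract. Here all signatures are public and no messages are exchanged, so the obstacle lies in what a text can say.

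Lower bounds on the size of modal formulas are well studied \cite{FHIK}, and counting paths in the syntax tree is a known technique; see, e.g., \cite{JK}. Such results begin with a property to be expressed, or two classes of models to be separated. Here no such models are given in advance, and they have to be extracted from the correctness of an unknown scheme.

\section{Conclusion}\label{sec:concl}

The need for self-reference in a contract is measured by how often its terms can strengthen as parties join. A contract that takes effect all at once can be drafted with two levels of nested assent. A contract that stays open to new signatories needs unboundedly many levels, unless it uses a circular construct. When assent is public, self-reference is the only construct of our language that serves.

Some questions remain. We have not determined which contracts have optimal plain depth $h$ and which $h+1$, or whether the factor of two in Theorem~\ref{thm:depth}(b,c) can be removed. The length bounds are proved only for the general semantics and for texts written out in full. They do not bound the size of texts that use abbreviations or a primitive operator $E_G$, whereas the depth bounds apply to the expansions of such texts. It would also be interesting to know whether similar bounds hold when honest parties may respond to one another's signatures, or when the underlying logic is intuitionistic.

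\appendix
\section*{Appendix}

This appendix contains the two deferred proofs.

\subsection*{Proof of Proposition~\ref{prop:chain}}

We keep the notation of Section~\ref{sec:lower}, fix an admissible sequence, and show that $D_n\cap X_{h+1}\neq\emptyset$. Write $\Sigma_{\geq m}$ for the profile $\{(j,d)\mid j\geq m,\ d\in D_j\}$, and similarly $\Sigma_{>m}$. For $2\leq k\leq h+1$, let
\[
\Gamma_k=\Sigma_{\geq a_{k-1}}\setminus\{(a_k,d)\mid d\in X_k\}.
\]
For each such $k$ we construct models $H_k$ and $B_k$, where every world of $H_k$ is also a world of $B_k$, with the following properties.
\begin{itemize}
\item[P1.] $H_k$ is a $\Sigma_{>a_{k-1}}$-model, and $B_k$ is a $\Gamma_k$-model.
\item[P2.] Neither model has a $j$-world with $j>a_{k-1}$ and $j\neq a_k$. The two models have the same $a_k$-worlds, and one of these falsifies $\theta_{k-1}$ in $B_k$.
\item[P3.] At each world of $H_k$, the two models agree on $\Phi\setminus X_k$.
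\item[P4.] Suppose that $O\phi\in\Phi$ is false at $(H_k,u)$ and true at $(B_k,u)$. If $O$ is a signature operator, then it is $a_{k-1}\sig{}$ and $\phi\in X_{k-1}$. If $O$ is an assent operator, then $\phi\in X_k\cup X_{k-1}$.
\end{itemize}
This suffices. If $D_n\cap X_{h+1}$ were empty, then $\Gamma_{h+1}$ would be the profile $\Sigma_{\geq a_h}$, in which the parties $a_h,\ldots,n$ are honest. By I2 and I3, party $n$ would be bound to $\theta_h$. This contradicts P1 and P2 for $B_{h+1}$.

Let $1\leq k\leq h$, and write $a=a_k$ and $b=a_{k+1}$. We construct $H=H_{k+1}$ and $B=B_{k+1}$. If $k\geq2$, we assume that $H_k$ and $B_k$ have been constructed. If $k=1$, we assume nothing and take $H_1$ to be empty.

\paragraph{Step 1: the model $H$.}
If $k\geq2$, let $\chi$ be the Boolean combination of formulas in $\Phi$ which says that their truth values are those found at some $a$-world of $B_k$. Let $Z$ contain a signature by $j$ on a contradiction for each $j>a$ with $j\neq b$, and also the signature $(a,\chi)$ if $k\geq2$. We pad these sentences with double negations, so that $j\sig\zeta$ is outside $\Phi$ for each $(j,\zeta)\in Z$. Put
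\[
S=\Sigma_{>a}\cup\{(a,d)\mid d\in D_a\setminus X_k\}\cup Z.
\]
In this profile $b$ is honest, and the parties below $a$ are silent.

We claim that $a\notin\Mem(S)$. If $k=1$, then $a$ is silent, because $X_1=\Phi$. If $k\geq2$, consider the profile $S'=\Gamma_k\cup Z$, which contains $S$. At every world of $B_k$, delete the signatures $(j,\phi)$ for which $j\sig\phi$ is outside $\Phi$, and add $Z$. This does not change the truth of any formula in $\Phi$. The result is an $S'$-model, since every $a$-world satisfies $\chi$ and there are no $j$-worlds with $j>a$. By P2, it follows that $a$ is not bound to $\theta_{k-1}$ in $S'$.

Every party $j\geq a_{k-1}$ other than $a$ has signed all of $D_j$ in $S'$, and so belongs to $\Mem(S')$. If $a$ did too, then I3 would bind it to $\theta_{k-1}$. Hence $a\notin\Mem(S')$, and the claim follows by I1.

Thus $\Mem(S)\subseteq\{a+1,\ldots,n\}$, so $\theta_k$ does not follow from $F(\Mem(S))$. By I4, the honest party $b$ is not bound to $\theta_k$ in $S$. Let $H$ be an $S$-model with a $b$-world that falsifies $\theta_k$. Because of $Z$, it has no $j$-worlds with $j>a$ and $j\neq b$.

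\paragraph{Step 2: the structure $B$.}
If $k\geq2$, every $a$-world $y$ of $H$ satisfies $\chi$. So we can choose an $a$-world $f(y)$ of $B_k$ such that $(H,y)$ and $(B_k,f(y))$ agree on $\Phi$. By P2, $f(y)$ is also an $a$-world of $H_k$.

Form $B$ from the disjoint union of $H$ and $H_k$ as follows.
\begin{itemize}
\item Remove every $R_a$-edge of $H$. The other edges of $H$ are \emph{retained}.
\item If $k\geq2$, replace each removed edge $uR_ay$ by the \emph{redirected} edge $uR_af(y)$, which leads into $H_k$. In the public semantics, also add an \emph{extra} edge $uR_jv$ for each edge $f(y)R_jv$ of $H_k$.
\item At each world $u$ of $H$, put
\[
\sigma_B(u)=\Gamma_{k+1}\cup\{(j,\phi)\in\sigma_H(u)\mid (j\sig\phi)\in\Phi\setminus X_{k+1}\}.
\]
\end{itemize}
No edge leaves $H_k$, so truth at its worlds is unchanged. Since $H$ is an $S$-model, we have
\begin{equation}\label{eq:new}
\sigma_B(u)\setminus\sigma_H(u)\ \subseteq\ \{(a,d)\mid d\in D_a\cap X_k\}.
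\end{equation}

In the public semantics, $B$ satisfies M3. To see this, let $uR_iu'R_jv$ in $B$, with $u$ in $H$. If $u'$ lies in $H_k$, then it is $f(y)$ or a successor of $f(y)$, for some removed edge $uR_ay$. By M3 in $H_k$ we have $f(y)R_jv$, so $uR_jv$ is an extra edge. If $u'$ lies in $H$ and the second edge is retained, then so is $uR_jv$. Otherwise the second edge arises from a removed edge $u'R_ay$. Then $uR_ay$ in $H$, and this gives rise to $uR_jv$ in the same way.

When $k\geq2$, two facts hold for each removed edge $uR_ay$.
\begin{itemize}
\item[T1.] $(H,y)$ and $(H_k,f(y))$ agree on $\Phi\setminus X_k$.
\item[T2.] Let $O\phi\in\Phi\setminus X_{k+1}$ be true at $(H,u)$, where either $O$ is a signature operator or the semantics is public. Then $O\phi$ is true at $(H_k,f(y))$.
\end{itemize}
Fact T1 follows from the choice of $f(y)$ and P3. For T2, the formula $O\phi$ is true at $(H,y)$ by M2 or M3, and hence at $(B_k,f(y))$. If it were false at $(H_k,f(y))$, then P4, together with A3 or A4, would put it in $X_{k+1}$.

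\paragraph{Step 3: properties P3 and P4.}
We show by induction on formulas in $\Phi\setminus X_{k+1}$ that $H$ and $B$ agree at each world $u$ of $H$. Atomic propositions are unchanged, and the components of a Boolean compound outside $X_{k+1}$ are themselves outside $X_{k+1}$. For a signature formula, agreement follows from the definition of $\sigma_B$, from (\ref{eq:new}) and from A1.

For a formula $\Box_j\phi$, first ignore the extra edges. There are three cases.
\begin{itemize}
\item If $j=a$, then $\phi\notin X_k$ by A1. Hence $k\geq2$, and T1 applies.
\item If $j<a$ or $j=b$, then $\phi\notin X_{k+1}$ by A2. The $R_j$-edges are retained, and the induction hypothesis applies.
\item For any other $j$, there are no $R_j$-edges.
\end{itemize}
The extra edges could only change $\Box_j\phi$ from true to false, and by T2 they do not. This proves P3 for $k+1$.

The signature case of P4 is (\ref{eq:new}). For the assent case, suppose that $\phi\notin X_{k+1}\cup X_k$ and that $\Box_j\phi$ is false at $(H,u)$. Let $y$ be an $R_j$-successor of $u$ in $H$ that falsifies $\phi$. If $j\neq a$, then $y$ still falsifies $\phi$ in $B$, by P3. If $j=a$, then $k\geq2$ and $f(y)$ falsifies $\phi$, by T1. In both cases $\Box_j\phi$ is false at $(B,u)$, as required.

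\paragraph{Step 4: $B$ is a model.}
Only edges that leave a world $u$ of $H$ need checking. Constraint M2 is clear for retained edges. For a redirected edge to $f(y)$, the signatures in $\Gamma_{k+1}$ are present throughout $H_k$, since $\Gamma_{k+1}\subseteq\Sigma_{>a_{k-1}}$. The other signatures in $\sigma_B(u)$ are present at $f(y)$ by T2. So M2 holds for redirected edges. Both M1 and M2 then follow for extra edges, from the same constraints at $f(y)$ in $H_k$.

It remains to check M1 for retained and redirected edges. Let $(j,\phi)\in\sigma_B(u)$. For a retained edge $uR_jv$ we have $j<a$ or $j=b$. Then $(j,\phi)\in\sigma_H(u)$ by (\ref{eq:new}), so $\phi$ holds at $(H,v)$. Also $\phi\notin X_{k+1}$, by the definition of $\Gamma_{k+1}$ if $(j,\phi)\in\Gamma_{k+1}$, and by A2 otherwise. So $\phi$ holds at $(B,v)$ by Step~3.

For a redirected edge $uR_af(y)$ we have $j=a$. If $\phi\in D_a$, then $\phi$ holds at $f(y)$, since this is an $a$-world of the $\Sigma_{>a_{k-1}}$-model $H_k$. Otherwise $(a,\phi)\in\sigma_H(u)$, and $\phi\notin X_k$ by A1. Then $\phi$ holds at $(H,y)$, and hence at $f(y)$ by T1.

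Thus $B$ is a model, and it has the signatures $\Gamma_{k+1}$ at every world. Together with Step~1, this gives P1. Finally, $H_k$ has no $R_j$-edges for $j>a$. So for these $j$, the $R_j$-edges of $B$ are exactly those of $H$. Since valuations are unchanged, P2 follows from Step~1. This completes the construction. \qed

\subsection*{Proof of Theorem~\ref{thm:common}}

We show that the sentences $d_j=\lambda_j\land\gamma$ of Section~\ref{sec:common} implement $F$ in the general semantics. Each $\lambda_j$ has depth one and length $O(|\psi|+n^2)$, which gives the stated bounds on $d_j$. Note that $\kappa_m$ holds at a world iff $\Box_m\lambda_m$ holds there and $\kappa_m$ holds at all its successors.

Let $\Mem(S)$ be the set of parties $j$ that are bound to $d_j$. This satisfies I1 and contains the honest parties. At a world with no successors, $\lambda_j$ implies $F(N)$ and so can be false. As in the proof of Theorem~\ref{thm:upper}, it follows that silent parties are not members. So I2 holds.

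For I3, let $l$ be a member. We claim that no world $w$ of an $S$-model satisfies $\gamma\land J_l$. Suppose that $\gamma$ holds at $w$, and consider the three parts of $J_l$.
\begin{itemize}
\item Since $l$ is bound to $\lambda_l$, the formula $\kappa_l$ holds everywhere. So $e_l$ is false at $w$.
\item If $o_m$ holds at $w$, then $\kappa_m$ holds at $w$ and its successors. The $R_l$-successors satisfy $\gamma$, so they falsify $e_m$.
\item Suppose that all edges from $w$ are $R_l$-edges, and lead to worlds satisfying $o_m$. These worlds satisfy $\gamma$, and hence $\kappa_m$. Also $\Box_m\lambda_m$ holds at $w$, because either $m=l$ or $w$ has no $R_m$-successors. So $\kappa_m$ holds at $w$, and $e_m$ is false there.
\end{itemize}
This proves the claim. Hence every member $j$ is bound to $\neg r_l$, for every member $l$, and $\Box_j\neg r_l$ holds throughout every $S$-model. At a $j$-world, the first conjunct of $\lambda_j$ therefore gives $F(U)$ for some $U\supseteq\Mem(S)$. This proves I3.

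For I4, first let $l$ be a non-member. Take an $S$-model with an $l$-world $y$ that falsifies $d_l$. Add a world $w_l$ with signatures $S$, with the single edge $w_lR_ly$, and with a valuation that satisfies $F(N)$. Exactly two auxiliary propositions are true at $w_l$. One is $r_l$, and the other is chosen by the first of the following cases that applies.
\begin{itemize}
\item If $\lambda_l$ is false at $y$, choose $e_l$. Then $\kappa_l$ is false at $w_l$.
\item If $e_m\land\kappa_m$ holds at $y$ for some $m$, choose $o_m$. Since $\lambda_l$ holds at $y$, the formula $\kappa_m$ is true at $w_l$.
\item Otherwise, since $\gamma$ is false at $y$, some $o_m\land\neg\kappa_m$ holds there. Choose $e_m$. Then $\kappa_m$ is false at $w_l$.
\end{itemize}
In each case $w_l$ satisfies $\gamma$ and the corresponding part of $J_l$. Since it also satisfies $F(N)$, it satisfies $d_i$ for every $i$.

Now let $i$ be honest. Take the disjoint union of these models, one for each non-member $l$. Add a world $w$ with signatures $S$ and an $R_i$-edge to each $w_l$. Make all auxiliary propositions false at $w$, and give it any substantive valuation that satisfies $F(\Mem(S))$. Then $\Box_i\neg r_l$ holds at $w$ exactly when $l\in\Mem(S)$, so $w$ satisfies $d_i$. Finally add a world with signatures $S$ and a single $R_i$-edge to $w$. Since $i$ has signed only $d_i$, the result is an $S$-model, and it realizes the chosen valuation at an $i$-world. This proves I4. \qed

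\end{document}
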